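# Generating Functional Analysis of Iterative Thresholding Is Exact at All Times and for All Threshold Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generating functional analysis (GFA) describes the iterative shrinkage-thresholding algorithm (IST) for compressed sensing by a scalar process with memory. It was derived with the thresholds and the number of stages held fixed as the system size $N$ grows. We remove both restrictions. Outside one event of exponentially small probability, GFA is accurate at every stage of every threshold schedule. The thresholds may oscillate, vanish, diverge or depend on the data. No strong convexity is assumed, and the result holds on both sides of the reconstruction limit, with or without noise. Our condition on the step size is necessary and sufficient. The main step is to show that IST forgets its initial state, uniformly in $N$ and in the schedule.

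## I. Introduction

This paper concerns the long-time dynamics of iterative thresholding in compressed sensing. A sparse vector $x_0\in\mathbb R^N$ is to be estimated from $M<N$ measurements
$$y=Ax_0+\omega, \tag{1}$$
where $A$ is a known matrix and $\omega$ is noise. We let $N\to\infty$ with a fixed compression rate $\delta=\lim M/N$.

The approximate message passing algorithm (AMP) [2] contains an Onsager correction, and its error therefore obeys the scalar state evolution [3]. IST [4] has no such correction, so each estimate interacts with its whole past. Mimura [1] computed this interaction by GFA, which is also called dynamical mean-field theory. His Proposition 1 gives the limiting mean squared error (MSE) at a fixed stage $t$ for a prescribed sequence of threshold functions. It rests on a concentration assumption and a saddle-point calculation.

Such equations have since been proved for general first-order methods over a fixed horizon [5]–[8]. Han [9] allowed $t$ to grow slowly with $N$, and Reeves [10] reached $t=o(\log N)$ under regularity conditions. For AMP, Li and Wei [11] reached a power of $N$. Long-time results for gradient methods have used global or local strong convexity [6], [12], or the regime $M\gg N$ [13]. The last work raises long-time validity in the proportional regime as an open problem. A recent Gaussian comparison method [14] also addresses long times of gradient descent and merely convex losses.

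The closest results for sparse regression concern a constant threshold. IST then minimizes the Lasso cost, whose near-minimizers were controlled by Bayati and Montanari [15]. Miolane and Montanari [16] made the description of the Lasso uniform over regularization parameters in a compact subset of $(0,\infty)$. Zero regularization was studied in [17]. With a general schedule, however, IST has no fixed cost function and need not converge. Each step is at best nonexpansive, because $A$ has a kernel of dimension $N-M$, so finite-size errors could accumulate.

We prove that they do not. The error of GFA tends to zero even after taking the supremum over all stages and all schedules, for the same realization of (1). To our knowledge, none of the earlier results gives this uniformity.

Section II fixes the model. Section III states the results, Section IV gives examples, and Section V concludes. The proofs are in the Appendix.

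## II. Settings and Algorithms

We use the model of [1]. Fix $0<\delta<1$, $0<\rho\le1$ and $\sigma_\omega\ge0$, and let $M=\lfloor\delta N\rfloor$. The entries of $A$, $x_0$ and $\omega$ are independent. Those of $A$ are $\mathcal N(0,M^{-1})$ and those of $\omega$ are $\mathcal N(0,\sigma_\omega^2)$. Each entry of $x_0$ is standard Gaussian with probability $\rho$ and zero otherwise.

**Definition 1.** Fix an even, convex, 1-Lipschitz function $\varphi$ with $\varphi(0)=0<\varphi(x)$ for $x\ne0$. The *threshold function* with threshold $\lambda\ge0$ is
$$\eta(u;\lambda)=\arg\min_x\{\tfrac12(x-u)^2+\lambda\varphi(x)\}.$$
A *schedule* is a finite or infinite sequence $\boldsymbol\lambda=(\lambda_0,\lambda_1,\dots)$ in $[0,\infty)$. Its *weight* is $w(\boldsymbol\lambda)=\sum_t\min(\lambda_t,1)$. □

The choice $\varphi(x)=|x|$ gives soft thresholding, which is used in the experiments of [1].

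**Definition 2.** IST with parameter $c>0$ and schedule $\boldsymbol\lambda$ is the iteration
$$x^{(t+1)}=\eta\big(x^{(t)}+c^{-1}A^\top z^{(t)};\lambda_t\big),\qquad z^{(t)}=y-Ax^{(t)}, \tag{2}$$
with $x^{(0)}=0$ unless otherwise stated. For a finite schedule, $\mathcal T_{\boldsymbol\lambda}x$ is the final state when the initial state is $x$. □

The critical value of $c$ will be
$$c_*=\tfrac12(1+\delta^{-1/2})^2.$$
All constants may depend on $\delta,\rho,\sigma_\omega,\varphi$ and $c$. An event has *overwhelming probability* if its probability is at least $1-e^{-aN}$ for some $a>0$ and all large $N$.

## III. Analysis

We first recall the prediction of GFA.

**Definition 3.** Let $X_0$ be distributed as an entry of $x_0$, and let $v\sim\mathcal N(0,\mathbf R)$ be independent of it. The *effective process* is
$$X^{(0)}=0,\qquad X^{(s+1)}=\eta\big(X_0\hat k^{(s)}+v^{(s)}+(\boldsymbol\Gamma X)^{(s)};\lambda_s\big). \tag{3}$$
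Its parameters are determined stage by stage from
$$m^{(s)}=\mathbb E X_0X^{(s)},\qquad C^{(s,s')}=\mathbb E X^{(s)}X^{(s')},\qquad G^{(s,s')}=\mathbb E\frac{\partial X^{(s)}}{\partial v^{(s')}},$$
$$D^{(s,s')}=\sigma_\omega^2+\delta^{-1}\big[\rho-m^{(s)}-m^{(s')}+C^{(s,s')}\big],\qquad \mathbf H=(I+(c\delta)^{-1}\mathbf G)^{-1},$$
$$\mathbf R=c^{-2}\mathbf H\mathbf D\mathbf H^\top,\qquad \boldsymbol\Gamma=I-c^{-1}\mathbf H,\qquad \hat k^{(s)}=c^{-1}\sum_{s'}H^{(s,s')}.$$
The predicted MSE is $\sigma_t^2(\boldsymbol\lambda)=\rho-2m^{(t)}+C^{(t,t)}$. □

Gaussian integration by parts and Cramer's rule give the expressions for $\mathbf G$ and $\hat k$ in [1]. The transpose in $\mathbf R$ is printed there on the other factor; the order above is the causal one.

For $\mathbf t=(t_1,\dots,t_k)$, let $\mu_{\boldsymbol\lambda,\mathbf t}$ be the law of $(X_0,X^{(t_1)},\dots,X^{(t_k)})$. Let $\hat\mu_{\boldsymbol\lambda,\mathbf t}$ be the empirical law of the $N$ rows of $(x_0,x^{(t_1)},\dots,x^{(t_k)})$. We write $W_2$ for the quadratic Wasserstein distance. The rigorous form of the result of [1] is known [5], [7]–[9] and is recalled in Appendix A.

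**Proposition 1 (known).** For fixed $\boldsymbol\lambda$ and $\mathbf t$, $W_2(\hat\mu_{\boldsymbol\lambda,\mathbf t},\mu_{\boldsymbol\lambda,\mathbf t})\to0$ in probability. □

**Proposition 2 (main result).** Let $c>c_*$, $\varepsilon>0$ and $k\ge1$. With overwhelming probability,
$$\sup_{\boldsymbol\lambda}\ \sup_{t_1,\dots,t_k\ge0}W_2(\hat\mu_{\boldsymbol\lambda,\mathbf t},\mu_{\boldsymbol\lambda,\mathbf t})\le\varepsilon \tag{4}$$
and
$$\sup_{\boldsymbol\lambda}\ \sup_{t\ge0}\Big|N^{-1}\|x_0-x^{(t)}\|_2^2-\sigma_t^2(\boldsymbol\lambda)\Big|\le\varepsilon. \tag{5}$$
The same uniform bound holds for the overlap and the two-stage correlation. Moreover, the family of all laws $\mu_{\boldsymbol\lambda,\mathbf t}$ has a finite $\varepsilon$-net in $W_2$. □

The proof rests on the following property of the finite system.

**Proposition 3 (loss of memory).** Let $c>c_*$. For all $\varepsilon,R>0$ there is $T$, independent of $N$, such that with overwhelming probability
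$$\|\mathcal T_{\boldsymbol\lambda}x-\mathcal T_{\boldsymbol\lambda}\tilde x\|_2\le\varepsilon\sqrt N$$
for all finite schedules with $w(\boldsymbol\lambda)\ge T$ and all $\|x\|_2,\|\tilde x\|_2\le R\sqrt N$. □

Here is the plan of its proof. If two trajectories stay apart, then over some long window their difference is nearly constant and nearly in $\ker A$. It must then have almost $M$ non-negligible entries, or more. On these entries the time-averaged subgradient is insensitive to perturbations of $y$. Gaussian integration by parts shows that the corrections made by the larger thresholds are then nearly uncorrelated with every odd Lipschitz function of $y$. An energy inequality now drives both trajectories close to the minimizer of $\sum_n\varphi(x_n)$ on $\{Ax=y\}$, which is a contradiction.

The use of restricted singular values in place of strong convexity comes from [15]. The link between support size and the divergence with respect to $y$ is familiar from the degrees of freedom of the Lasso [21].

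The condition on $c$ cannot be relaxed.

**Proposition 4.** Let $\lambda_t=0$ for all $t$. The supremum over $t$ in (5) is infinite with probability tending to one if $c<c_*$, and with probability bounded away from zero if $c=c_*$. □

Some restriction on the threshold functions is also needed. For $\eta(u)=u+1$, no deterministic sequence tracks the MSE at all times (Appendix H).

## IV. Examples

Let $c>c_*$ in the first three examples.

*Adaptive thresholds.* Let a schedule $\hat{\boldsymbol\lambda}$ and a stopping stage $\hat t$ be arbitrary functions of $(A,x_0,\omega)$. By (5), the final MSE equals $\sigma^2_{\hat t}(\hat{\boldsymbol\lambda})+o(1)$, where (3) is solved with the thresholds actually used. In particular, almost surely,
$$\inf_{\boldsymbol\lambda,t}N^{-1}\|x_0-x^{(t)}\|_2^2\longrightarrow\inf_{\boldsymbol\lambda,t}\sigma_t^2(\boldsymbol\lambda).$$
Thus a finite deterministic schedule matches, to any given accuracy, an oracle that knows $x_0$ and tunes IST for an unlimited time.

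*Long-time evaluation.* The cost of solving the GFA equations directly grows exponentially in $t$ [1]. Appendix G replaces any pair $(\boldsymbol\lambda,t)$ by a short schedule whose final prediction is within $\varepsilon$ of $\sigma_t^2(\boldsymbol\lambda)$. Its length is bounded in terms of $\varepsilon$, independently of $\boldsymbol\lambda$ and $t$.

*Periodic schedules.* Let a nonzero schedule have period $t_0$. Apply Proposition 3 to the initial states $0$ and $x^{(jt_0)}$, which are bounded by (12) below, and let $N\to\infty$. This shows that $\sigma^2_{t+jt_0}$ is a Cauchy sequence in $j$. By (5), with overwhelming probability the actual MSE stays within $\varepsilon$ of the limiting cycle forever, after a number of stages independent of $N$.

*The experiments of [1].* The successful run there has $\delta=0.5$ and $c=3>c_*\approx2.914$, with thresholds proportional to an error estimate. Proposition 2 covers these parameters at all stages. The two failed runs have $\delta=0.8$ and $c=1<c_*\approx2.243$, and are not covered.

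## V. Summary

We have shown that GFA describes IST simultaneously at all stages and for all schedules if and only if $c>c_*$. The mechanism is a loss of memory that is uniform in the dimension and in the schedule. Our proof gives no explicit dependence of the constants on $\varepsilon$. It also uses the Gaussian matrix and the Bernoulli–Gaussian signal of [1]. Explicit rates and other ensembles remain open.

## Appendix

Throughout, $h=1/c$.

### A. A fixed number of stages

We use the reduction to AMP of [5] and the following state evolution theorem [18], [19].

Let $f_s(b^0,\dots,b^{s-1};x_0)$ and $g_s(a^0,\dots,a^s;\omega)$ be Lipschitz functions, applied componentwise. Evaluate expectations with centered Gaussian arguments, independent of the scalar signal and noise, with covariances $\mathbb E a^sa^{s'}=\delta^{-1}\mathbb E f_sf_{s'}$ and $\mathbb E b^sb^{s'}=\mathbb E g_sg_{s'}$. Suppose that these covariances are nonsingular. Then, for the iteration
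$$a^s=Af_s-\delta^{-1}\sum_{s'<s}\mathbb E[\partial_{s'}f_s]\,g_{s'},\qquad b^s=A^\top g_s-\sum_{s'\le s}\mathbb E[\partial_{s'}g_s]\,f_{s'},$$
the empirical law of $(x_0,b^0,\dots,b^t)$ converges in $W_2$, in probability, to the corresponding scalar law.

Take $f_s=X_0-X^{(s)}$, regarded through (3) as a function of $X_0$ and $v=hb$. Take $g_s=\sum_{s'}H^{(s,s')}(\omega+a^{s'})$. Then $hb$ has covariance $\mathbf R$.

The covariances are nonsingular by induction. We have $\mathbb E f_0^2=\rho>0$. If $f_0,\dots,f_s$ are linearly independent, the corresponding blocks of $\mathbf D$ and $\mathbf R$ are nonsingular. Then $v^{(s)}$, and hence $X^{(s+1)}$, has positive conditional variance given $X_0$ and the earlier fields.

By a second induction, the vectors satisfy $f_s=x_0-x^{(s)}$ and $g_s=z^{(s)}$. Indeed, the first recursion gives $\omega+a^s=((I+h\delta^{-1}\mathbf G)z)^{(s)}$, so $g_s=z^{(s)}$. The second gives
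$$x^{(s)}+hA^\top z^{(s)}=x_0\hat k^{(s)}+hb^s+(\boldsymbol\Gamma x)^{(s)}.$$
Proposition 1 follows.

### B. Basic estimates

In Appendices B–G, $c>c_*$, and we write $x^t$ for $x^{(t)}$. For vectors of any dimension, put
$$\langle u,v\rangle=N^{-1}u\cdot v,\qquad \|v\|^2=\langle v,v\rangle,\qquad \langle v\rangle=N^{-1}\textstyle\sum_nv_n.$$
The Euclidean norm is still $\|\cdot\|_2$, and $|v|$ is taken componentwise. Let $f(x)=\langle\varphi(x)\rangle$. The letter $K$ denotes a constant, which may also depend on a bound $R$ for the initial states. The function $f$ is 1-Lipschitz, and $\langle|x|\rangle\le K(1+f(x))$.

*Regular instances.* For $0<\nu<1$, let $k_\nu=\lfloor(1-\nu)M\rfloor$. There is $\chi_\nu>0$ such that, with overwhelming probability,
$$\|Av\|\ge\chi_\nu\|v\|\quad\text{whenever $v$ has at most $k_\nu$ nonzero entries.} \tag{6}$$
Indeed, suppose $\|A\|_{\rm op}\le K$ and (6) fails with constant $\chi$. Then $\|Av\|_2\le2\chi$ at some point of a fixed net of at most $2^N(3K/\chi)^{k_\nu}$ Euclidean unit vectors. Each point has this property with probability at most $(2\sqrt e\,\chi)^M$. The product is below $e^{-N}$ for small $\chi$.

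Fix $0<\ell_-<\delta^{-1/2}-1$ and $\delta^{-1/2}+1<\ell_+<\sqrt{2c}$. Call $A$ *regular* if its $M$ singular values lie in $[\ell_-,\ell_+]$ and (6) holds for $\nu=1/2$. Call the instance $(A,x_0,\omega)$ *regular* if also $\|x_0\|+\|\omega\|\le2+\sigma_\omega$. This has overwhelming probability [22].

Let $A$ be regular from now on. After the $k_{1/2}$ largest entries of $v$ are removed, the remainder has norm at most $K\langle|v|\rangle$. Hence we have the Kashin-type inequality
$$\|v\|\le K\big(\|Av\|+\langle|v|\rangle\big). \tag{7}$$

Let $A^+$ be the pseudoinverse and $P$ the orthogonal projection onto $\ker A$. The projection onto $\{Ax=y\}$ is $\pi x=Px+A^+y=x+A^+(y-Ax)$.

*Energy inequalities.* One stage can be written as
$$x^{t+1}=x^t+hA^\top z^t-r^t,\qquad z^{t+1}=(I-hAA^\top)z^t+Ar^t, \tag{8}$$
where $r^t=\lambda_ts^t$ and $s_n^t\in\partial\varphi(x_n^{t+1})\subset[-1,1]$. By convexity, for every $p$,
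$$\langle r^t,x^{t+1}-p\rangle\ge\lambda_t\big(f(x^{t+1})-f(p)\big). \tag{9}$$
Fix $\kappa>0$ with $\kappa\le h(2-h\ell_+^2)$ and $\|I-hAA^\top\|_{\rm op}\le1-\kappa$ for all regular $A$.

Let $\Delta$ denote the difference of two trajectories with the same matrix and schedule, but possibly different data. Squaring $\Delta x^{t+1}+\Delta r^t=\Delta x^t+hA^\top\Delta z^t$ and using $A\Delta x^t=\Delta y-\Delta z^t$ gives
$$\|\Delta x^{t+1}\|^2+\kappa\|\Delta z^t\|^2+\|\Delta r^t\|^2+2\langle\Delta x^{t+1},\Delta r^t\rangle\le\|\Delta x^t\|^2+2h\langle\Delta y,\Delta z^t\rangle. \tag{10}$$
Here $\Delta x_n^{t+1}\Delta r_n^t\ge0$ for every $n$. In particular, each stage is nonexpansive. The same calculation gives, whenever $Ap=y$,
$$\|x^{t+1}-p\|^2+\kappa\|z^t\|^2+\|r^t\|^2+2\langle r^t,x^{t+1}-p\rangle\le\|x^t-p\|^2. \tag{11}$$

*Boundedness.* Take $p=A^+y$ and suppose that $\|x^{t+1}-p\|>\|x^t-p\|$. By (9) and (11), $f(x^{t+1})<f(p)$. Since $\langle r^t,x^{t+1}\rangle\ge0$, we also have $\kappa\|z^t\|^2+\|r^t\|^2\le2\langle r^t,p\rangle$. Thus $\|r^t\|$, $\|z^t\|$ and $\|z^{t+1}\|$ are at most $K\|y\|$, and (7) gives $\|x^{t+1}\|\le K(1+\|y\|)$. Consequently, for all data and all schedules,
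$$\|x^t\|\le K(1+\|x^0\|+\|y\|). \tag{12}$$
For a regular instance and $\|x^0\|\le R$, it follows from (8) that
$$\|r^t\|\le K\min(\lambda_t,1),\qquad \sum_t\|z^t\|\le K(1+w(\boldsymbol\lambda)). \tag{13}$$

We shall also use that $\eta(u;\lambda)$ is 1-Lipschitz in $\lambda$ and moves monotonically from $u$ to $0$ as $\lambda\uparrow\infty$.

*Concentration.* Measure the distance between instances by $\|\Delta A\|_{\rm op}+\|\Delta x_0\|+\|\Delta\omega\|$. An entry of $x_0$ can be written as a Lipschitz function of a standard Gaussian variable. Indeed, the quantile map is odd and continuous, and where it is positive its derivative is a ratio of Gaussian hazard rates, which is bounded. Gaussian isoperimetry [23] therefore gives:

**(C)** If $\liminf\mathbb P(E_N)>0$ and $\varepsilon>0$, then with overwhelming probability the instance is within distance $\varepsilon$ of $E_N$.

By nonexpansiveness and (12), the outputs of $t$ stages on two regular instances differ by at most $Kt$ times their distance. Thus, in Proposition 1, the event $W_2\le\varepsilon$ has overwhelming probability.

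### C. Two deterministic lemmas

The first lemma compares two discretizations of a monotone flow, in the manner of [24].

**Lemma 1.** Given $\varepsilon,R,T>0$, there is $n_0$ with the following property. To each finite schedule $\boldsymbol\lambda$ of weight at most $T$ one can assign, independently of $N$ and of the instance, a schedule $\boldsymbol\lambda'$ of at most $n_0$ stages such that
$$\|\mathcal T_{\boldsymbol\lambda}x-\mathcal T_{\boldsymbol\lambda'}x\|\le\varepsilon$$
for all regular instances and all $\|x\|\le R$. The two schedules have the same sum, and all new thresholds are at most 1.

*Proof.* Take $0<\beta<1$ and an integer $m\ge T/\beta$ with $(1-\kappa)^m\le\beta$. A *run* is a maximal interval of stages with $\lambda_t\le\beta$. Replace each run longer than $m$ by $m$ equal thresholds with the same sum. These are at most $\beta$. There are at most $T/\beta$ stages outside the runs, so $\boldsymbol\lambda'$ has at most $(1+T/\beta)(m+1)$ stages.

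Unchanged stages do not increase the distance between the trajectories. In a replaced run, give stage $t$ the duration $\lambda_t$, and let $p(a)$ interpolate $\pi x^t$ linearly. During stage $t$,
$$\dot p=-Ps^t,\qquad \|p(a)-x^{t+1}\|\le e_t:=\lambda_t+K\|z^{t+1}\|.$$
Define $p'$ and $e'_{t'}$ likewise for $\boldsymbol\lambda'$. Since $p-p'\in\ker A$ and $\partial\varphi$ is monotone,
$$\frac{d}{da}\|p-p'\|^2=-2\langle p-p',s^t-s'^{\,t'}\rangle\le4(e_t+e'_{t'}).$$
At the end of the run both residuals have norm at most $K\beta$, by (8). The squared distance between the states therefore grows over the run by at most $4\beta(\sum e_t+\sum e'_{t'})+K\beta^2$. By (13), the total over all runs is at most $K\beta(1+T)$. Choose $\beta$ small. □

**Lemma 2.** Given $\varepsilon,T>0$, there is $\zeta>0$, independent of $N$, with the following property. Let $P$ be an orthogonal projection, let $\psi:[0,T]\to[-2,2]^N$ be measurable, and let $D(a)=D(0)-\int_0^aP\psi$. If $\int_0^T\langle|D|,|\psi|\rangle\le\zeta$, then $\|D(a)-D(0)\|\le\varepsilon$ on $[0,T]$.

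*Proof.* Extend $\psi$ by zero. Fix an integer $L$, and put
$$M_\ell(a)=\big\langle|D(a)|\,\mathbb I(|D(a)|\le L\ell)\big\rangle.$$
The sum of $M_\ell(a)/(L\ell)$ over dyadic $\ell$ is at most 2. Hence some $\ell=2^{-j}$ with $L\le j<L+L^2$ satisfies $\int_0^TM_\ell\le2T\ell/L$.

For $a\le b\le a+\ell$, let $e=D(b)-D(a)$, so that $\|e\|\le2\ell$. In each component, either $|D(a)|\le2|D(b)|$ or $|D(a)|\le2|e|$. Thus, componentwise,
$$|D(a)||\psi(b)|\le2|D(b)||\psi(b)|+2|D(a)|\,\mathbb I(|D(a)|\le L\ell)+\frac{8e^2}{L\ell}.$$
Since $Pe=e$, we have $\frac d{db}\|e\|^2=-2\langle e,\psi(b)\rangle$. With $V(a)=(D(a+\ell)-D(a))/\ell$, we obtain
$$\ell^2\|V(a)\|^2\le6\int_a^{a+\ell}\langle|D|,|\psi|\rangle+4\ell M_\ell(a)+\frac{64\ell^2}{L}.$$
Hence $\int_0^T\|V\|^2\le6\zeta/\ell+72T/L$. Finally, $D(a)-D(0)$ is within $2\ell$ of $\int_0^aV$. Apply the Cauchy–Schwarz inequality, and choose $L$ large and then $\zeta$ small. □

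### D. Near-minimizers of the constrained problem

Let $b_N=\min\{f(x):Ax=y\}$. The next lemma follows the usual route from Gordon's comparison inequality to stability of minimizers [16], [20]. We give a proof because the noiseless critical case must be included.

**Lemma 3.** Given $\varepsilon,R>0$, there is $\varepsilon'>0$ such that, with probability tending to one, the set
$$\{x:Ax=y,\ \|x\|\le R,\ f(x)\le b_N+\varepsilon'\}$$
has diameter at most $\varepsilon$.

*Proof.* Take a probability space carrying $X_0$, a standard Gaussian $Z$ and a uniform variable, all independent. For $W\in L^2$, put
$$F(W)=\mathbb E\varphi(X_0+W),\qquad \Psi(W)=\sqrt{\delta(\delta\sigma_\omega^2+\mathbb EW^2)}-\mathbb EZW,$$
and let $b=\inf\{F:\Psi\le0\}$. Both functionals are convex and continuous. Since $\delta<1$, $\Psi(aZ)<0$ for large $a$.

If $\Psi(W)\le0$, truncation of $Z$ gives $\sqrt\delta\|W\|_{L^2}\le K\mathbb E|W|+\frac12\sqrt\delta\|W\|_{L^2}$. So minimizing sequences are bounded, and a minimizer exists. The only unconstrained minimizer of $F$ is $-X_0$, and $\Psi(-X_0)>0$. Thus $\Psi=0$ at every minimizer.

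The minimizer is unique. Otherwise, apply the last observation to a midpoint. Equality in the triangle inequality forces $\sigma_\omega=0$ and yields two minimizers $W\ne0$ and $\theta W$ with $0<\theta<1$. By Slater's condition, both minimize $F+\upsilon\Psi$ for a common multiplier $\upsilon>0$. With $a=\|W\|_{L^2}/\sqrt\delta$, this means that almost surely
$$\upsilon(Z-W/a)\in\partial\varphi(X_0+W)\cap\partial\varphi(X_0+\theta W).$$
In particular, $|W-aZ|\le a/\upsilon$. The event $\theta a(Z+1/\upsilon)<-X_0<a(Z-1/\upsilon)$ has positive probability because $\rho>0$. On it, $X_0+\theta W<0<X_0+W$, so the two subdifferentials are disjoint. This is a contradiction.

Call the minimizer $W_*$. By conditional Jensen's inequality, it is a function of $(X_0,Z)$. A bounded sequence with $\limsup F(W_j)\le b$ and $\limsup\Psi(W_j)\le0$ converges weakly to $W_*$. Since $\Psi(W_*)=0$, its norms converge too. Put $R'=R+2$. There is therefore $\varepsilon'>0$ such that
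$$\|W\|_{L^2}\le R',\quad F(W)\le b+3\varepsilon',\quad \Psi(W)\le2\varepsilon'\quad\Longrightarrow\quad|\mathbb EW^2-\mathbb EW_*^2|<\varepsilon^2/8. \tag{14}$$

We use the following case of the convex Gaussian min-max theorem [20]. Let the matrix $\mathsf G$ and the vectors $g,g'$ be independent and standard Gaussian. For a compact set $\mathcal V$, put
$$Y=\min_{\mathcal V}\|\mathsf Gv\|_2,\qquad Y'=\min_{\mathcal V}(\|g'\|_2\|v\|_2-g\cdot v)_+.$$
Then $\mathbb P(Y<a)\le2\mathbb P(Y'\le a)$. If $\mathcal V$ is convex, also $\mathbb P(Y>a)\le2\mathbb P(Y'\ge a)$.

Write $\omega=\sigma_\omega\tilde\omega$ with $\tilde\omega$ standard Gaussian. Apply the theorem conditionally on $x_0$, with $\mathsf G=[\sqrt MA,\tilde\omega]$ and $v=(u,-\sigma_\omega\sqrt M)$. After division by $\sqrt{MN}$, the two objectives become $\|Au-\omega\|$ and $\delta^{-1/2}\Psi_N(u)_++o_{\mathbb P}(1)$, uniformly on bounded sets, where
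$$\Psi_N(u)=\sqrt{\delta(\delta\sigma_\omega^2+\|u\|^2)}-\langle g,u\rangle.$$

The empirical law of $(x_{0,n},g_n)$ tends in $W_2$ to the law of $(X_0,Z)$. An optimal coupling turns any $u$ with $\|u\|\le R'$ into a variable $W$ of the same norm, with $F(W)-f(x_0+u)$ and $\Psi(W)-\Psi_N(u)$ uniformly $o_{\mathbb P}(1)$. By (14), with probability tending to one, $\Psi_N\ge\varepsilon'$ on
$$\big\{\|u\|\le R',\ f(x_0+u)\le b+2\varepsilon',\ \big|\|u\|^2-\mathbb EW_*^2\big|\ge\varepsilon^2/8\big\}.$$
Hence, with probability tending to one, this set contains no solution of $Au=\omega$.

Next, with probability tending to one, the convex set $\{\|u\|\le\|W_*\|_{L^2}+1,\ f(x_0+u)\le b+\varepsilon'/2\}$ contains the vector $u_n=W_*(x_{0,n},g_n)$. At this vector $\Psi_N=o_{\mathbb P}(1)$. So the set contains a point with $\|Au-\omega\|=o_{\mathbb P}(1)$. Projecting $x_0+u$ by $\pi$ gives $b_N\le b+\varepsilon'$ with probability tending to one.

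Every point of the set in the lemma thus satisfies $\big|\|x-x_0\|^2-\mathbb EW_*^2\big|\le\varepsilon^2/8$. The set is convex, so the parallelogram law bounds its diameter by $\varepsilon$. □

### E. Loss of memory for one schedule

Put $\operatorname{diam}_R(\boldsymbol\lambda)=\max_{\|x\|,\|\tilde x\|\le R}\|\mathcal T_{\boldsymbol\lambda}x-\mathcal T_{\boldsymbol\lambda}\tilde x\|$.

**Lemma 4.** Given $\varepsilon,R>0$ and $\Lambda\ge1$, there is $T$ such that every finite schedule with entries at most $\Lambda$ and sum at least $T$ satisfies
$$\liminf_{N\to\infty}\mathbb P\big(\text{the instance is regular and }\operatorname{diam}_R(\boldsymbol\lambda)\le\varepsilon\big)>0.$$

*Proof.* We shall choose small numbers $\beta,\nu,\gamma,\alpha,\zeta$, in this order and independently of the schedule, with $\alpha^2\le\beta^3$. Constants $K$ may depend on $R$ and $\Lambda$, but not on these numbers. Let $m=\lceil8R^2/(\zeta\nu)\rceil$ and $T=m(\alpha^{-2}+\Lambda)$.

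Suppose that the claim fails for some schedule. Along a subsequence, the event $E$ that the instance is regular and $\operatorname{diam}_R(\boldsymbol\lambda)>\varepsilon$ then has probability tending to one.

*Step 1: choice of a window.* The schedule contains $m$ consecutive windows, each with sum in $[\alpha^{-2},\alpha^{-2}+\Lambda]$. On $E$ there is a pair of trajectories $x^t,\tilde x^t$, started in the ball of radius $R$, whose difference satisfies $\varepsilon<\|d^t\|\le2R$ throughout. Call a window *quiet* if, for some such pair, $\|d^t\|^2$ falls by at most $\zeta$ across it.

On $E$, at most $4R^2/\zeta$ windows are not quiet. For large $N$ we can therefore fix a deterministic window for which the event
$$E'=E\cap\{\text{the window is quiet}\}\cap\{\text{(6) holds for }\nu\}$$
has probability at least $1-\nu$.

From now on, stages are counted from the start of this window, and sums run over it. Let $\tau=\sum\lambda_t$. For a trajectory on the window, define
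$$\bar s=\frac1\tau\sum r^t,\qquad q=\frac h\tau\sum z^t,\qquad \Phi=\frac1\tau\sum_{\lambda_t>\beta}r^t.$$
We write $\bar s(y),q(y),\Phi(y)$ for the trajectory with data $y$ that enters the window at $0$. These are Lipschitz functions of $y$. The entries of $\bar s$ and $\Phi$ lie in $[-1,1]$.

All trajectories considered enter the window with norm at most $K$. By (8) and (12),
$$A^\top q=\bar s+(x^{\rm end}-x^0)/\tau,\qquad \|q\|\le K(1+\|y\|). \tag{15}$$
At most $\tau/\beta$ stages have $\lambda_t>\beta$. Summing (10) and using the Cauchy–Schwarz inequality gives
$$\beta\|\Delta\Phi\|^2+\frac2\tau\sum\langle\Delta x^{t+1},\Delta r^t\rangle\le\frac{\|\Delta x^0\|^2}{\tau}+2\langle\Delta y,\Delta q\rangle. \tag{16}$$

*Step 2: a correlation that must be positive.* Let $\hat x(y)$ minimize $f(x)+\beta\|x\|^2+\beta^{-1}\|y-Ax\|^2$, and put $p(y)=\pi\hat x(y)$. The optimality conditions give
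$$\beta^2\|\Delta\hat x\|^2\le\langle A\Delta\hat x,\Delta y-A\Delta\hat x\rangle\le\|\Delta y\|^2/4.$$
So $p$ is $K/\beta$-Lipschitz. It is also odd.

On a regular instance, $b_N\le f(A^+y)\le K$, and a point attaining $b_N$ has norm at most $K$ by (7). Comparing $\hat x$ with this point gives
$$f(p)\le f(\hat x)+\beta^{-1}\|y-A\hat x\|^2+K\beta\le b_N+K\beta.$$
By (7) again, $\|p\|\le K$.

We claim that, for small $\beta$,
$$\mathbb P\big(\langle\Phi(y),p(y)\rangle>2\beta\big)\to1. \tag{17}$$
Suppose that $E$ occurs and $\langle\Phi(y),p\rangle\le2\beta$. Consider either trajectory of the pair. By (16), its average $\Phi$ is within $K(\beta\tau)^{-1/2}\le K\beta$ of $\Phi(y)$. Define
$$\mathcal E(x)=f(\pi x)-b_N+\|y-Ax\|,$$
so that $0\le\mathcal E(x)\le f(x)-b_N+K\|y-Ax\|$. By (9),
$$\langle r^t,x^{t+1}-p\rangle\ge\lambda_t\big(\mathcal E(x^{t+1})-K\|z^{t+1}\|-K\beta\big),\qquad \langle r^t,x^{t+1}\rangle\ge\lambda_tf(x^{t+1}).$$
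Sum (11), using the first bound and (13) when $\lambda_t\le\beta$, and the second bound otherwise. This gives
$$\sum\big(\kappa\|z^t\|^2+\|r^t\|^2\big)+2\sum_{\lambda_t\le\beta}\lambda_t\mathcal E(x^{t+1})+2\sum_{\lambda_t>\beta}\lambda_tf(x^{t+1})\le K+K\beta\tau+2\tau\langle\Phi,p\rangle\le K\beta\tau.$$
All terms on the left are nonnegative. By (8), $\sum\|z^{t+1}\|^2\le K\beta\tau$. Since $\sum\lambda_t^2\le\Lambda\tau$, we get $\sum\lambda_t\|z^{t+1}\|\le K\sqrt\beta\,\tau$. As $b_N\ge0$, it follows that
$$\sum\lambda_t\mathcal E(x^{t+1})\le K\sqrt\beta\,\tau.$$

This holds for both trajectories, so at some common stage both have $\mathcal E\le K\sqrt\beta$. Apply Lemma 3, with $\varepsilon/2$, to their projections. For small $\beta$, the two states are then within $\varepsilon$, outside an event of vanishing probability. This contradicts the choice of the pair. We have proved (17), and $\beta$ is now fixed.

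*Step 3: almost $M$ insensitive components.* Work on $E'$, with a pair for which the window is quiet. By (8) and (10),
$$\|Ad^t\|\le K\sqrt\zeta,\qquad \|d^{t+1}-d^t\|\le K\sqrt\zeta,\qquad \sum\lambda_t\langle|d^{t+1}|,|s^t-\tilde s^t|\rangle\le\zeta.$$
Let $D$ interpolate $Pd^t$ linearly, stage $t$ having duration $\lambda_t$. During that stage, $\dot D=-P(s^t-\tilde s^t)$ and $\|D-d^{t+1}\|\le K\sqrt\zeta$. The integral in Lemma 2 is thus at most $\zeta+K\tau\sqrt\zeta$. For small $\zeta$, that lemma gives
$$\max_t\|d^t-d^0\|\le\alpha^2. \tag{18}$$

There is a set $S$ of exactly $k_\nu$ indices on which $|d_n^0|\ge\gamma$. Otherwise (6) would give $\chi_\nu(\varepsilon-\gamma)\le K(\sqrt\zeta+\gamma)$, which is false for small $\gamma$ and $\zeta\le\gamma^2$.

Any three points $(x,r),(\tilde x,\tilde r),(x',r')$ of a monotone graph in $\mathbb R^2$ satisfy
$$|x-\tilde x||r'-r|\le(x-\tilde x)(r-\tilde r)+(x'-x)(r'-r)+(x'-\tilde x)(r'-\tilde r).$$
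To check this, assume $x>\tilde x$ by reflection. All three terms on the right are nonnegative. The first suffices if $\tilde r\le r'\le r$, the second if $r'<\tilde r$, and the third if $r'>r$.

Apply this at each stage and component, the third point coming from the trajectory with arbitrary data $y'$ that enters at $0$. Bound the three resulting sums by (16), and replace $d^{t+1}$ by $d^0$ using (18). We obtain
$$\frac\gamma N\sum_{n\in S}|\bar s_n(y')-\bar s_n|\le K\alpha^2+\langle y'-y,\,2q(y')-q-\tilde q\rangle. \tag{19}$$
Here $\bar s,q,\tilde q$ belong to the pair and do not depend on $y'$.

*Step 4: the smoothed Jacobian of $\Phi$.* Condition on a regular $A$ and on the support of $x_0$. Then $y=B\xi$, where $\xi$ is a standard Gaussian vector in $\mathbb R^{N+M}$ that determines $(x_0,\omega)$, and $\|B\|_{\rm op}\le K$. Let $g$ be an independent copy of $\xi$, and put
$$\xi'=\xi\cos\alpha+g\sin\alpha,\qquad y'=B\xi'.$$
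Let $J(\xi)$ and $Q(\xi)$ be the Jacobians of $\Phi(B\,\cdot)$ and $B^\top q(B\,\cdot)$, evaluated at $\xi'$ and averaged over $g$. Differentiating (16) and using Jensen's inequality gives, for every $v$,
$$\beta\|Jv\|_2^2\le2\,v\cdot Qv. \tag{20}$$
Put $\vartheta=N^{-1}\operatorname{tr}Q\ge0$. Gaussian integration by parts and (15) give
$$Q=\frac{\mathbb E_g[B^\top q(y')g^\top]}{\sin\alpha},\qquad \mathbb E_\xi\vartheta=\mathbb E_\xi\langle y,q(y)\rangle\le K. \tag{21}$$

Fix $\xi$ for which $E'$ occurs, and let $e_n=\mathbb E_g|\bar s_n(y')-\bar s_n|$. Since $y'-y=(\cos\alpha-1)y+Bg\sin\alpha$, averaging (19) and using (21) yields
$$N^{-1}\sum_{n\in S}e_n\le K\alpha^2(1+\vartheta)/\gamma. \tag{22}$$

Let $A_S$ consist of the columns of $A$ in $S$. Let $\Pi$ be the orthogonal projection onto $\{v:Bv\in\operatorname{range}A_S\}$. Then $I-\Pi$ has rank at most $M-k_\nu\le\nu N$ for large $N$. By (6), $B\Pi=A_SU$ for a matrix $U$ with $\|U\|_{\rm op}\le K/\chi_\nu$. By (21),
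$$\operatorname{tr}(\Pi Q)=\frac{\mathbb E_g[A_S^\top q(y')\cdot Ug]}{\sin\alpha}.$$

Insert (15). The term $x^{\rm end}/\tau$ contributes at most $KN\alpha^2/\chi_\nu$ to the numerator. In the other term we may subtract $\bar s_n$, because $(Ug)_n$ is centered. Since $|\bar s_n(y')-\bar s_n|\le2$, Hölder's inequality with exponents $4/3$ and $4$ gives
$$\big|\mathbb E_g[(\bar s_n(y')-\bar s_n)(Ug)_n]\big|\le Ke_n^{3/4}/\chi_\nu.$$
By concavity and (22),
$$N^{-1}\operatorname{tr}(\Pi Q)\le K'\alpha^{1/2}(1+\vartheta),$$
where $K'$ may depend on $\nu$ and $\gamma$, but not on $\alpha$ or $\zeta$.

The nuclear and Frobenius norms satisfy $\|J\|_*\le\sqrt N\|J\Pi\|_F+\sqrt{\nu N}\|J\|_F$. Thus (20) gives
$$N^{-1}\|J\|_*\le K\beta^{-1/2}(1+\vartheta)^{1/2}\big(K'\alpha^{1/4}+\sqrt\nu\big)\quad\text{on }E'. \tag{23}$$
Outside $E'$, (20) still gives $N^{-1}\|J\|_*\le(2\vartheta/\beta)^{1/2}$.

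*Step 5: the correlation is small.* For Lipschitz maps $F_1,F_2$ with $\mathbb EF_1(\xi)=0$, the Gaussian covariance identity [25] states that
$$\mathbb E\,F_1(\xi)\cdot F_2(\xi)=\int_0^1\mathbb E\operatorname{tr}\big[\nabla F_1(a\xi+\sqrt{1-a^2}\,g)^\top\nabla F_2(\xi)\big]\,da.$$
Take $F_1(\xi)=p(B\xi)$, which is centered because $p$ is odd. Take $F_2(\xi)=\mathbb E_g\Phi(y')$, whose Jacobian is $J\cos\alpha$. The vectors $y'$ and $y$ have the same law, and $\mathbb E\|p(y')-p(y)\|\le K\alpha/\beta$. Hence
$$\mathbb E_\xi\langle\Phi(y),p(y)\rangle\le K\beta^{-1}\big(\alpha+N^{-1}\mathbb E_\xi\|J\|_*\big).$$
Average over the support and over regular $A$. Use (21) and (23) on $E'$. On its complement, which has probability at most $\nu$, use (21) and the Cauchy–Schwarz inequality. The result is
$$\mathbb E\big[\mathbb I(A\text{ regular})\langle\Phi(y),p(y)\rangle\big]\le K\beta^{-3/2}\big(K'\alpha^{1/4}+\sqrt\nu\big).$$
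Choose $\nu$, then $\gamma$ as in Step 3, and then $\alpha$, so that the right side is at most $\beta$. Finally choose $\zeta$ as in Step 3.

The integrand is bounded in absolute value by $K\|y\|/\beta$, so it is uniformly integrable. By (17), the left side is at least $2\beta-o(1)$. This is a contradiction. □

### F. Proof of Proposition 3

First suppose that all thresholds are at most $\Lambda\ge1$, and take $T$ from Lemma 4. By nonexpansiveness, it suffices to treat schedules with sum in $[T,T+\Lambda]$.

Shorten such a schedule by Lemma 1. Then round its entries up to a fixed finite grid in $[0,\Lambda]$ of mesh at most $\varepsilon/n_0$. The output changes by at most $2\varepsilon$. Only finitely many schedules result, and all have sum at least $T$.

By Lemma 4, (C) and the Lipschitz dependence on the instance, all of these have $\operatorname{diam}_R\le2\varepsilon$ with overwhelming probability. All the original schedules then have $\operatorname{diam}_R\le6\varepsilon$. Since $\varepsilon$ is arbitrary, this settles the bounded case.

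Now allow arbitrary thresholds. If $\lambda_t>\Lambda$, then Jensen's inequality, (9), (12) and (13) give
$$\varphi(\langle|x^{t+1}|\rangle)\le f(x^{t+1})\le K/\Lambda,$$
with $K$ independent of $\Lambda$. Choose $\Lambda$ so large that, by (7), $\|d^{t+1}\|\le K\|Ad^{t+1}\|+\varepsilon/2$ after every such stage.

If two trajectories end more than $\varepsilon$ apart, then (8) and (10) show that every such stage lowers $\|d^t\|^2$ by at least $\varepsilon^2/K$. There are thus at most $m=\lceil K/\varepsilon^2\rceil$ such stages. Let $T_1$ be given by the bounded case for $\varepsilon$, $\Lambda$ and the radius in (12). If the weight is at least $m+(m+1)T_1$, some interval of stages has thresholds at most $\Lambda$ and weight at least $T_1$. This interval brings the trajectories within $\varepsilon$, a contradiction. □

### G. Proof of Proposition 2

Let $R$ bound all trajectories started from $0$ on regular instances. Take $T$ from Proposition 3. Order the marked stages $t_1\le\dots\le t_k$, and cut the schedule at them.

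*Reduction to bounded length.* In each of the $k$ pieces whose weight exceeds $T+1$, keep only the shortest final segment of weight at least $T$. Shorten every piece by Lemma 1, and concatenate the results. The new schedule has at most $n_1$ stages, where $n_1$ depends only on $\varepsilon$ and $k$. It has marks $t'_1,\dots,t'_k$ at the ends of the pieces.

All states involved have norm at most $R$. After a truncated piece the error is at most $2\varepsilon$, by Proposition 3 and Lemma 1. Any other piece increases the error by at most $\varepsilon$. Hence the marked states change by at most $2k\varepsilon$.

*Reduction to a finite set.* We round the thresholds in order. Suppose that the first $t$ rounded thresholds take finitely many values. For each such prefix, the argument $Y$ of $\eta$ at stage $t$ of (3) is square integrable and does not depend on $\lambda_t$. Choose a multiple $\bar\lambda$ of $\varepsilon/n_1$ with
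$$\mathbb E\,\eta(Y;\bar\lambda)^2<(\varepsilon/n_1)^2.$$
With overwhelming probability, this prefix followed by $\bar\lambda$ produces a state of norm at most $\varepsilon/n_1$.

Round $\min(\lambda_t,\bar\lambda)$ down to a multiple of $\varepsilon/n_1$. This adds an error of at most $\varepsilon/n_1$. For $\lambda_t\le\bar\lambda$ the reason is that $\eta$ is 1-Lipschitz in $\lambda$, and for $\lambda_t>\bar\lambda$ it is that $\eta$ moves monotonically to zero.

*Comparison with GFA.* We have constructed a map $(\boldsymbol\lambda,\mathbf t)\mapsto(\boldsymbol\lambda',\mathbf t')$ with finite range, independent of $N$ and of the instance. With overwhelming probability, for all $(\boldsymbol\lambda,\mathbf t)$,
$$W_2(\hat\mu_{\boldsymbol\lambda,\mathbf t},\hat\mu_{\boldsymbol\lambda',\mathbf t'})\le\varepsilon_k:=\sqrt k(2k+1)\varepsilon.$$
Fix one pair and let $N\to\infty$. Proposition 1 gives the deterministic inequality
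$$W_2(\mu_{\boldsymbol\lambda,\mathbf t},\mu_{\boldsymbol\lambda',\mathbf t'})\le\varepsilon_k.$$
It holds for every pair, which proves the assertion about nets.

With overwhelming probability, $W_2(\hat\mu_{\boldsymbol\lambda',\mathbf t'},\mu_{\boldsymbol\lambda',\mathbf t'})\le\varepsilon$ throughout the finite range. The supremum in (4) is then at most $2\varepsilon_k+\varepsilon$. Rescaling $\varepsilon$ proves (4). All second moments are uniformly bounded by (12), so the statements on the MSE, overlap and correlation follow. □

### H. Proof of Proposition 4

With zero thresholds,
$$x^{(t)}=[I-(I-hA^\top A)^t]A^+y.$$
If $x_0\ne0$, then almost surely $y$ is not orthogonal to the top left singular vector of $A$. If also $\|A\|_{\rm op}^2>2c$, then
$$\|x^{(t)}-x_0\|^{1/t}\to h\|A\|_{\rm op}^2-1>1.$$
A finite supremum in (5) would force the deterministic sequence $\sigma_t^{1/t}$ to have the same limit. This has probability zero, because the law of $\|A\|_{\rm op}$ has no atoms.

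Now $\mathbb P(x_0=0)\to0$ and $\|A\|_{\rm op}^2\to2c_*$ in probability, which proves the case $c<c_*$. For $c=c_*$, a constant multiple of $N^{2/3}(\|A\|_{\rm op}^2-2c_*)$ converges to the Tracy–Widom law [26], which gives positive mass to $(0,\infty)$. □

The remark after Proposition 4 is proved similarly. For $\eta(u)=u+1$ and regular $A$, the residual stays bounded and $Px^{(t)}=tP\mathbf 1$. The MSE divided by $t^2$ therefore tends to $\|P\mathbf 1\|^2$, whose law has no atoms.
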